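\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{setting}{Learning problem}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\ess}{\mathrm{ess}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\cv}{\rightsquigarrow}
\DeclareMathOperator{\spec}{spec}
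\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\setlist[enumerate]{label=(\roman*),leftmargin=*,itemsep=2pt}

\title{Eigenvalues of the Hessian after Training:\\
Infinite Width as the Symmetric Reference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arjevani has proposed that the clusters and outliers of Hessian spectra in deep learning descend from a hidden, highly symmetric reference configuration, and has constructed such references at explicit minima. We prove that one exists for the networks that gradient descent produces. We consider ReLU networks of any fixed depth, initialized at random in the feature-learning scaling and trained for any fixed number of steps with arbitrary step sizes. The sample size may grow at any rate with the width, or be infinite.

The reference is a network on Gaussian function spaces that is fixed by every orthogonal symmetry of the data. As the width grows, the entire spectrum of the Hessian computed by automatic differentiation converges to that of the reference, and the outliers converge with their multiplicities and eigenspaces. This holds for the expected loss and, when labels are noiseless, for the training loss. For a training loss with noisy labels it holds outside an explicit interval. Outliers therefore form multiplets indexed by representations of the symmetry group of the data, although the trained weights are not even approximately symmetric.
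\end{abstract}

The Hessian of a trained network typically has a bulk of eigenvalues near zero and a few outliers, about one for each class \cite{sagun16,sagun17,papyan}. Arjevani \cite{arj} explains this pattern by symmetry breaking. A nearby reference has a Hessian with a large invariance group, the group forces multiple eigenvalues, and these split into the observed clusters. The invariances are hidden, in that they are not symmetries of the weights.

The references in \cite{arj} are built one problem at a time, at parameters that can be written down. This leaves open whether training from a random initialization leads near any symmetric reference, and if so, whether the reference accounts for all the eigenvalues of the trained network. We answer both questions for wide fully connected ReLU networks. A single construction serves for all depths and all data distributions considered here. The symmetry originates in the Gaussian initialization, and it is broken by finite width and by finite or perturbed data.

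\section{Introduction}

We describe the setting, review earlier work and state the results. Section~\ref{sec:concepts} constructs the reference, Section~\ref{sec:spectral} carries out the spectral analysis, and Section~\ref{sec:further} supplies three deferred proofs.

\subsection{Phenomenology and setting}

Besides the pattern of bulk and outliers, a second observation guides the analysis. In the feature-learning scaling, the leading Hessian eigenvalues along training hardly depend on the width \cite{noci}. This suggests that they are eigenvalues of a limiting operator, and we use notation that covers the limit as well.

For a Hilbert space $E$, put $\bar E=E\oplus\RR$ and $\bar v=(v,1)$. Fix $L\ge2$ hidden layers, and let $E_0=\RR^d$ and $E_{L+1}=\RR^k$. At width $n$, the hidden spaces $E_1,\dots,E_L$ are copies of $\RR^n$. A parameter $\theta$ consists of maps $A_l=(W_l,b_l)\colon\bar E_{l-1}\to E_l$. With $\sigma$ the ReLU, the network $N$ is given by
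\[
h_0=x,\qquad z_l=A_l\bar h_{l-1},\qquad h_l=\sigma(z_l),\qquad N(x)=z_{L+1}.
\]
The \emph{mask} $D_l(x)$ is multiplication by $\one\{z_l(x)>0\}$. The loss is $\psi(N(x))-\langle y,N(x)\rangle$, where $\psi(f)=|f|^2/2$ for the squared loss and $\psi(f)=\log\sum_ie^{f_i}$ for cross-entropy. Backpropagation gives
\[
\delta_{L+1}=\nabla\psi(N(x))-y,\qquad \delta_l=D_lW_{l+1}^*\delta_{l+1}.
\]
A gradient step of size $\eta$ on a data measure $\nu$ is
\begin{equation}\label{eq:gd}
A_l\longmapsto A_l-\eta\int\delta_l\otimes\bar h_{l-1}\,d\nu .
\end{equation}

Perturbations $B=(B_l)$ of $\theta$ carry the Euclidean, or Hilbert--Schmidt, norm. Write $B_l^\circ$ for the weight part of $B_l$, and $JB(x)$ for the derivative of $N(x)$ along $B$ with the masks frozen. The \emph{Hessian} on $\nu$ is the self-adjoint operator $Q+R$ defined by
\begin{equation}\label{eq:hess}
Q[B]=\int\nabla^2\psi(N)[JB]\,d\nu,\qquad
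R[B]=2\sum_{1\le j\le l\le L}\int\big\langle B_{l+1}^{\circ*}\delta_{l+1},\,M_{l,j}B_j\bar h_{j-1}\big\rangle\,d\nu,
\end{equation}
where $M_{l,j}=D_lW_lD_{l-1}\cdots W_{j+1}D_j$ and $M_{j,j}=D_j$. Here $Q$ is the Gauss--Newton (GN) term. Formula \eqref{eq:hess} is what automatic differentiation computes. It is the classical Hessian of an empirical loss whenever no preactivation vanishes on the sample. For an expected loss it is the regular part of the Hessian, in the terminology of \cite{arj}.

\begin{setting}
The law $\mu$ of $(x,y)\in\RR^d\times\RR^k$ has finite second moments, and its input marginal $\mu_X$ gives zero mass to every affine hyperplane. Fix $\alpha>0$, a number of steps $T\ge0$, and step sizes $\eta_0,\dots,\eta_{T-1}>0$. At width $n$, all weights and biases are initially independent $\mathcal N(0,\alpha^2/n)$ variables. Step $t$ uses a probability measure $\mu_{n,t}$. We write $H_n$ for the Hessian after $T$ steps, evaluated on a measure $\mu_{n,T}$. For each $t\le T$, we assume that $\mu_{n,t}\to\mu$ in the $2$-Wasserstein distance.
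\end{setting}

The measures are deterministic. Random measures independent of the initialization are covered by conditioning. Thus the setting includes the expected loss, one training set of any size $m(n)\to\infty$, growing minibatches, and perturbations of $\mu$. Both learning problems of \cite{arj}, Gaussian mixtures and Gaussian regression, satisfy the assumptions on $\mu$. By homogeneity of $\sigma$, the scaling is the maximal-update scaling of \cite{yanghu}, in which hidden features move by a nonvanishing amount.

We speak of the \emph{noiseless case} if $\mu_{n,T}=\mu$, or if $y$ is a function of $x$ under $\mu$. Limits of random quantities are in probability, and ``w.h.p.'' means with probability tending to one.

\subsection{Previous approaches}

\paragraph{Symmetry.}
The spectral theorems of \cite{arj} concern explicitly described sets of parameters, or initialization. Approximate symmetries are used to explain near-zero eigenvalues in \cite{kuhn}. Equivariance of trained predictors is known for two-layer mean-field limits \cite{hajjar,maass} and for ensembles \cite{gerken}. Equivariance of a predictor does not by itself control the Hessian.

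\paragraph{Random matrix theory.}
Moments of the Hessian in the kernel regime are computed in \cite{jacot}. Bulk and outliers along training are determined in \cite{bghj,mw} for networks with a bounded number of neurons and growing input dimension. Outliers of the weight matrices of wide networks are studied in \cite{lauditi} by dynamical mean-field theory.

\paragraph{Infinite-width limits.}
Tensor programs \cite{yang3,yanghu} give the limiting law of finitely many vectors computed from the weights, and rates are given in \cite{quant}. Three obstacles separate such statements from the spectrum of $H_n$.

\smallskip
\noindent\textbf{$\bullet$ The residual term.} In this scaling $R$ has the same order as $Q$, so the problem does not reduce to a tangent kernel.

\smallskip
\noindent\textbf{$\bullet$ Rare neurons.} One neuron can create an outlier while leaving every limiting law unchanged.

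\smallskip
\noindent\textbf{$\bullet$ Large samples.} The Hessian involves one mask per layer for each input. When the sample size exceeds the width, the features may span the whole hidden space, and conditioning on the training history may leave no randomness in the weights.

\subsection{Overview: the origin of symmetry}

Let $G$ be a closed group of pairs $g=(g_0,g_{L+1})\in O(d)\times O(k)$ that preserve $\mu$ and $\psi$. It acts on $L^2(\mu_X;\RR^k)$ by $(gf)(x)=g_{L+1}f(g_0^{-1}x)$. The measures $\mu_{n,t}$ need not be invariant.

In Section~\ref{sec:ref} we construct a deterministic network whose hidden spaces are $E_l=L^2(\Omega_l)$, for probability spaces $\Omega_l$ of neurons. We train it by \eqref{eq:gd} on $\mu$ with the same step sizes, and call the result the \emph{reference}. Its Hessian $H=Q+R$ on $\mu$ is a bounded operator on the space $\Theta$ of Hilbert--Schmidt perturbations. Symbols without an index $n$ refer to the reference. We regard $J$ and $J_n$ as maps into $L^2(\mu_X;\RR^k)$.

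\begin{theorem}[Hidden symmetry]\label{thm:sym}\leavevmode
\begin{enumerate}
\item The group $G$ acts on the hidden spaces of the reference by orthogonal maps that commute with $\sigma$. This action fixes the weights at every step. It induces an orthogonal representation $U$ on $\Theta$ with $U_gH=HU_g$ and $JU_g=gJ$.
\item At width $n$, there are an orthogonal representation $U^n$ of $G$ on parameter space and a symmetric matrix $\widetilde H_n$ commuting with it, such that in operator norm
\[
\|H_n-\widetilde H_n\|\to0,\qquad \sup_{g\in G}\|J_nU_g^n-gJ_n\|\to0 .
\]
\item Let $g\in G$ have $g_0\ne I$. There is $c>0$ such that, w.h.p., applying $g$ together with any permutations of the hidden neurons moves the trained parameter by at least $c$.
\end{enumerate}
\end{theorem}

Part (ii) is an asymptotic form of the composite invariance of \cite{arj}: a symmetry of the network differential is matched with a symmetry of the data. By (iii), it does not come from a permutation symmetry of the weights.

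\subsection{Overview: symmetry breaking}

The main result says that finite width splits the eigenvalues of the reference and creates no others. Recall that the essential spectrum $\spec_\ess H$ consists of the points of the spectrum that are not isolated eigenvalues of finite multiplicity. It plays the role of the bulk. Set
\[
\rho=2\sum_{1\le j\le l\le L}(2\alpha)^{l-j}\int\|\delta_{l+1}\|\,\|\bar h_{j-1}\|\,d\mu,
\qquad
K=\begin{cases}\spec_\ess H&\text{in the noiseless case},\\ [-\rho,\rho]&\text{otherwise}.\end{cases}
\]

\begin{theorem}[The spectrum after training]\label{thm:main}
We have $\spec_\ess H\subseteq[-\rho,\rho]$, and the following hold.
\begin{enumerate}
\item Let $I$ be a closed interval disjoint from $K$ whose endpoints are not eigenvalues of $H$. W.h.p., $H_n$ and $H$ have the same number of eigenvalues in $I$, counted with multiplicity. The corresponding eigenspaces converge in the sense of \eqref{eq:proj}.
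\item In the noiseless case, $\spec H_n\to\spec H$ in the Hausdorff distance. In particular, the largest and smallest eigenvalues of $H_n$ have deterministic limits.
\item For every $\varepsilon>0$, w.h.p.\ all but $O(n)$ of the order $n^2$ eigenvalues of $H_n$ lie in $[-\varepsilon,\varepsilon]$. The set $\spec_\ess H$ contains $0$ and is symmetric about $0$. It equals $\{0\}$ if and only if the reference is well specified, that is, $\nabla\psi(N(x))=\EE[y\mid x]$ almost everywhere.
\end{enumerate}
\end{theorem}

Part (ii) proves, at fixed training time, the width independence of the sharpness observed in \cite{noci}. Combining the two theorems gives the multiplets.

\begin{corollary}[Spectral multiplets]\label{cor}\leavevmode
\begin{enumerate}
\item Each eigenvalue $\lambda\notin K$ of $H$ has an eigenspace that is a representation of $G$. It splits into a cluster of eigenvalues of $H_n$, of vanishing diameter, whose size is the dimension of that representation. If this dimension is $q$, then $\lambda\le\|R\|+\tr Q/q$.
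\item Let $G=S_k$, $k\ge2$, act on the outputs by permutations. For every $M$ there are $c,C,\alpha_0>0$, depending only on $M,L,\mu$, with the following property. Suppose that $\alpha\ge\alpha_0$, that the reference has moved by at most $c\alpha$ from its initialization, and that $\int|N|^2d\mu_X\le M$. Then $\rho\le C\alpha^{L-1}$, and $H$ has an eigenvalue $\lambda\ge c\alpha^{2L}>\rho$ whose eigenspace contains the standard representation, of dimension $k-1$.
\end{enumerate}
\end{corollary}

Part (ii) applies to the balanced Gaussian mixture with orthonormal centers, for which \cite{arj} exhibits multiplets of size $k-1$ at one explicit minimum of a three-layer network.

\section{Concepts and Methods}\label{sec:concepts}

\subsection{The symmetric reference}\label{sec:ref}

Let $\cB_0$ and $\cB_{L+1}$ be the standard bases of $\RR^d$ and $\RR^k$. For $1\le l\le L$, let $\cV_l$ and $\cB_l$ be the smallest sets obeying two rules.
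\begin{itemize}
\item $\cV_l$ contains a bias symbol $\beta_l$, \emph{probe} symbols $p_{l,1},p_{l,2},\dots$, a symbol $\xi_l(e)$ for each $e\in\cB_{l-1}$, and a symbol $\zeta_l(e)$ for each $e\in\cB_{l+1}$.
\item $\cB_l$ consists of the finite products of normalized Hermite polynomials in distinct symbols of $\cV_l$, including the empty product $1$.
\end{itemize}
These sets are countable. Make the symbols of $\cV_l$ independent standard Gaussian coordinates on a product space $\Omega_l$. Then $\cB_l$ is an orthonormal basis of $E_l=L^2(\Omega_l)$. The maps $\xi_l$ and $\zeta_l$ extend to linear isometries $E_{l-1}\to E_l$ and $E_{l+1}\to E_l$, whose ranges are independent Gaussian spaces. The initial weights of the reference are
\begin{equation}\label{eq:ref}
W_l^0=\alpha(\xi_l+\zeta_{l-1}^*),\qquad b_l^0=\alpha\beta_l,
\end{equation}
with $\zeta_0=0$, $\xi_{L+1}=0$ and $\beta_{L+1}=0$. This is an operator form of Yang's rule for a Gaussian matrix and its transpose \cite{yang3,yanglittwin}. The probes take no part in training and serve only to compute traces.

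\begin{proof}[Proof of Theorem~\ref{thm:sym}(i)]
Give level $0$ to the biases and probes. Say that $\xi_l(e)$ or $\zeta_l(e)$ has level at most $j+1$ if $e$ involves only symbols of level at most $j$. Given $g_0$ and $g_{L+1}$, we define $g_l$ on $E_l$ by induction on the level. It is the identity on functions of level $0$. On functions of the symbols of level at most $j+1$, it is the substitution
\[
\xi_l(e)\mapsto\xi_l(g_{l-1}e),\qquad \zeta_l(e)\mapsto\zeta_l(g_{l+1}e),
\]
with biases and probes fixed. This is an orthogonal change of independent Gaussian coordinates. It therefore induces an orthogonal map that commutes with the application of any Borel function. By induction it extends the previous level, and it is multiplicative and strongly continuous in $g$.

We have $g_l\xi_l=\xi_lg_{l-1}$ and $g_l\zeta_l=\zeta_lg_{l+1}$. Hence \eqref{eq:ref} satisfies $g_lA_l=A_l(g_{l-1}\oplus1)$. Whenever this relation holds, replacing $(x,y)$ by $g(x,y)$ replaces $h_l$, $\delta_l$ and $D_l$ by $g_lh_l$, $g_l\delta_l$ and $g_lD_lg_l^{-1}$. Since $\mu$ is invariant, \eqref{eq:gd} preserves the relation. Put $(U_gB)_l=g_lB_l(g_{l-1}\oplus1)^{-1}$. The same substitution gives $JU_g=gJ$ and shows that $U_g$ preserves both forms in \eqref{eq:hess}.
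\end{proof}

\subsection{Finite networks as samples of the reference}

Draw independent neurons $\omega_{l,1},\dots,\omega_{l,n}$ from each $\Omega_l$. Define the sampling map
\[
\iota f=n^{-1/2}\big(f(\omega_{l,i})\big)_{i\le n},\qquad f\in E_l.
\]
On $\RR^d$, $\RR^k$ and the bias coordinate, $\iota$ is the identity. It extends to $\Theta$ by $\iota(f\otimes f')=\iota f\otimes\iota f'$. In all cases $\EE\|\iota v\|^2=\|v\|^2$, and $\langle\iota v,\iota w\rangle\to\langle v,w\rangle$ by the law of large numbers.

\begin{definition}
A random sequence is \emph{bounded} if its norm is w.h.p.\ at most a constant. For vectors, write $v_n\cv v$ if $\|v_n-\iota v\|\to0$. For operators, write $M_n\cv M$ if $M_n$ is bounded, $M_n\iota v\cv Mv$ for all $v$, and likewise for the adjoints. A bounded sequence $v_n$ is \emph{escaping} if $\langle v_n,\iota v\rangle\to0$ for all $v$.
\end{definition}

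Convergence of operators is preserved by sums, products, adjoints, and continuous functions of self-adjoint operators. A convergent sequence of operators maps escaping sequences to escaping sequences. We say that diagonal contractions $D^n$ converge \emph{in mean square} to a function $D$ on $\Omega_l$ if $n^{-1}\sum_i|D^n_{ii}-D(\omega_{l,i})|^2\to0$. Testing on bounded functions shows that then $D^n\cv D$.

The next three statements are proved in Section~\ref{sec:further}. A superscript $t$ denotes the step, and is omitted at step $T$.

\begin{lemma}[Coupling]\label{lem:coupling}
The initial weights and the sampled neurons can be coupled so that the following hold.
\begin{enumerate}
\item $A_l^{n,0}\cv A_l^0$ for all $l$. Moreover $b_l^{n,0}=\alpha\iota\beta_l$ for $l\le L$, and the sampled probes are independent of the initial weights.
\item Fix finitely many symbols. On an extension of the probability space there are matrices $\widetilde W_2,\dots,\widetilde W_L$, with the joint law of $W_2^{n,0},\dots,W_L^{n,0}$, that are independent of the samples of these symbols. Each difference $\widetilde W_l-W_l^{n,0}$ has bounded rank. This difference and its adjoint map every escaping sequence defined on the original space to a sequence tending to zero.
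\end{enumerate}
\end{lemma}

Write $z_1^t(x)=u^t\cdot\bar x$, where $u^t$ is an $\RR^{d+1}$-valued random variable on $\Omega_1$.

\begin{lemma}[Training preserves the diversity of neurons]\label{lem:support}
For every $t$, the variable $u^t$ has a density and full support. For $2\le l\le L$ and every $x$, the variable $z_l^t(x)$ has a density and takes both signs with positive probability. The random function $z_l^t$ has full support in $L^2(\mu_X)$.
\end{lemma}

For each step $t$, use Skorokhod's theorem to realize $\mu_{n,t}$ and its limit as the laws of $(x_n(s),y_n(s))$ and $(x(s),y(s))$, $s\in[0,1]$, with convergence almost everywhere and in $L^2$. An argument $s$ means evaluation at these points.

\begin{proposition}[Convergence of training]\label{prop:train}
For every $t\le T$, we have $A_l^{n,t}-A_l^{n,0}\cv A_l^t-A_l^0$ as Hilbert--Schmidt vectors. For almost every $s$, the masks converge in mean square, $h_l^n(s)\cv h_l(s)$, and $\delta_l^n(s)\cv\delta_l(s)$. The last two errors also tend to zero in $L^2(ds)$. Moreover $H_n\cv H$, $J_n\iota B\to JB$ for all $B\in\Theta$, and $\|J_n\|_\HS\to\|J\|_\HS$.
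\end{proposition}

\paragraph{Integration over the data.}
W.h.p.\ the initial operator norms are at most $4\alpha$, and on this event all trained operator norms are bounded by a constant. The integrands in \eqref{eq:gd} and \eqref{eq:hess} are then dominated by a multiple of $1+|x_n(s)|^2+|y_n(s)|^2$, which is uniformly integrable. So are the sampled integrands, by Fubini's theorem and the law of large numbers. Convergence in probability for almost every $s$ may therefore be integrated over $s$. We do this below without further comment.

\subsection{Escaping directions}

Convergence $H_n\cv H$ does not exclude additional eigenvalues, because their eigenvectors may escape. For a convergent sequence $M_n\cv M$, let $\|M_n\|_*$ be the infimum of the constants $c$ such that
\[
\|M_nv_n\|\le c\|v_n\|+o(1)\qquad\text{for every escaping sequence }v_n.
\]
This is a submultiplicative seminorm. It is invariant under adjoints, since $\|M_n^*v\|^2\le\|v\|\|M_nM_n^*v\|$. It vanishes on sequences that converge as Hilbert--Schmidt vectors, since these are approximated by sampled operators of finite rank. If $\|M\|_\ess$ denotes the norm of $M$ modulo compact operators, then
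\begin{equation}\label{eq:lower}
\|M\|_\ess\le\|M_n\|_* .
\end{equation}
Indeed, take unit vectors $v_j\to0$ weakly with $\|Mv_j\|\to\|M\|_\ess$, and test on $\iota v_{j(n)}$ with $j(n)\to\infty$ slowly. The work in Section~\ref{sec:spectral} is to reverse this inequality.

\begin{lemma}\label{lem:outliers}
Let $K\supseteq\spec_\ess H$ be compact. Suppose that $\|\varphi(H_n)\|_*=0$ for every continuous $\varphi$ vanishing near $K$. Then $\spec H_n$ lies w.h.p.\ in any given neighborhood of $K\cup\spec H$. If $I$ is as in Theorem~\ref{thm:main}(i) and $e_1,\dots,e_q$ is an orthonormal basis of the range of $\one_I(H)$, then
\begin{equation}\label{eq:proj}
\Big\|\one_I(H_n)-\sum_{j\le q}\iota e_j\otimes\iota e_j\Big\|\to0 .
\end{equation}
In particular, $\one_I(H_n)$ has rank $q$ w.h.p.
\end{lemma}

\begin{proof}
For such a function $\varphi$, the operator $\varphi(H)=\sum_j\varphi(\lambda_j)f_j\otimes f_j$ has finite rank. Put $Y_n=\varphi(H_n)-\sum_j\varphi(\lambda_j)\iota f_j\otimes\iota f_j$. Then $Y_n\cv0$ and $\|Y_n\|_*=0$. Let $v_n$ be a unit eigenvector of $Y_n$ for an eigenvalue of largest modulus. Since $Y_n\cv0$, the sequence $Y_nv_n$ is escaping. Hence $\|Y_n\|^2=\|Y_n(Y_nv_n)\|\to0$.

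Taking $\varphi$ to vanish near $K\cup\spec H$ gives the first claim. In particular, $H_n$ has w.h.p.\ no eigenvalues near the endpoints of $I$. Taking $\varphi=\one_I$ away from these endpoints gives \eqref{eq:proj}.
\end{proof}

\subsection{Composite invariance without weight symmetry}

\begin{proof}[Proof of Theorem~\ref{thm:sym}(ii)]
Split $\spec H$ into finitely many Borel sets of diameter at most $\varepsilon$. By the Peter--Weyl theorem, each corresponding spectral subspace is exhausted by finite-dimensional $G$-invariant subspaces. Choose a large one in each, and let $F$ be their sum, with projection $\Pi$. Then $\|(1-\Pi)H\Pi\|\le\varepsilon$ and $\|J(1-\Pi)\|_\HS\le\varepsilon$.

Orthonormalizing $\iota|_F$ gives an isometry $V$ with $\|V-\iota|_F\|\to0$. With $\Pi'=1-VV^*$, set
\[
U_g^n=VU_gV^*+\Pi',\qquad \widetilde H_n=V\Pi HV^*+\Pi'H_n\Pi' .
\]
These commute. Proposition~\ref{prop:train} gives $\|H_n-\widetilde H_n\|\le2\varepsilon+o(1)$, $J_nV\to J|_F$, and $\|J_n\Pi'\|_\HS\le\varepsilon+o(1)$. Hence $\|J_nU^n_g-gJ_n\|\le2\varepsilon+o(1)$, uniformly in $g$. Now let $\varepsilon\to0$ slowly with $n$.
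\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sym}(iii)]
Let $\pi_1,\pi_2$ be the permutations of the first two hidden layers. Suppose that $\pi_1$ moves at least $\sqrt n$ neurons, and choose $q\ge\sqrt n/3$ disjoint pairs $\{i,\pi_1(i)\}$. They give $qn$ independent $\mathcal N(0,2\alpha^2/n)$ entries of $\pi_2W_2^{n,0}\pi_1^{-1}-W_2^{n,0}$. Their squares sum to at least $\alpha^2q$, except with probability $e^{-cqn}$. This survives a union bound over the $(n!)^2$ pairs of permutations. Training changes $W_2^n$ by a bounded amount in Frobenius norm, so the displacement diverges in this case.

Otherwise all but $o(n)$ rows of $W_1^n$ stay in place and are multiplied by $g_0^{-1}$. The columns of $W_1^n$ converge, so any $o(n)$ rows have total squared norm $o(1)$. The displacement is thus at least $\|W_1(g_0^{-1}-I)\|_\HS-o(1)$. This norm is positive because $u^T$ has full support.
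\end{proof}

\section{Spectral Analysis}\label{sec:spectral}

We first treat operators in which the neurons are of finitely many types. We then show that, along escaping directions, the continuum of masks in the Hessian can be replaced by finitely many types.

\subsection{Finitely many types of neurons}

An \emph{admissible labeling} consists of maps $\tau_l\colon\Omega_l\to\Lambda_l$ and $\tau_l^n\colon\{1,\dots,n\}\to\Lambda_l$ into finite sets, for $1\le l\le L$, with three properties. Every label has positive probability under $\tau_l$. Each $\tau_l^n$ is a function of the initial weights. Finally, $\tau_l^n(i)=\tau_l(\omega_{l,i})$ for all but $o(n)$ indices $i$. The remaining neurons may be labeled arbitrarily.

A \emph{block polynomial} is an operator on a finite direct sum of hidden spaces whose blocks are linear combinations of composable products of $W_2^0,\dots,W_L^0$, their adjoints, and the projections onto the label classes. We write $P(Z,\lambda)$ for the same expression evaluated at matrices $Z$ and a labeling $\lambda$. Thus $P_n=P(W^{n,0},\tau^n)\cv P$.

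\begin{fact}[Strong asymptotic freeness]\label{fact}
Let $Z_2,\dots,Z_L$ be $n\times n$ matrices with independent $\mathcal N(0,\alpha^2/n)$ entries. Let $\lambda^n$ be deterministic labelings whose frequencies converge to positive limits. If $P=P_0^*P_0$ for a block polynomial $P_0$, then
\[
n^{-1}\tr P(Z,\lambda^n)^j\to m_j,\qquad \|P(Z,\lambda^n)\|\to\gamma:=\lim_jm_j^{1/j},
\]
where $m_j$ depends on the labelings only through the limiting frequencies.
\end{fact}

This is the strong convergence of independent GOE matrices and deterministic matrices \cite[Section~4.2]{fsw}, with the standard extension to matrix coefficients \cite{male}. To apply it, realize each $Z_l$ as an off-diagonal block of a GOE matrix, and permute the neurons of each layer so that joint frequencies converge to products.

\begin{proposition}\label{prop:finite}
For an admissible labeling and a block polynomial, $\|P_n\|_*=\|P\|_\ess$.
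\end{proposition}

\begin{proof}
By \eqref{eq:lower} only the upper bound is needed, and we may replace $P$ by $P^*P$. Let $m_j$ and $\gamma$ be given by Fact~\ref{fact} for the frequencies of $\tau$. We show that $\|P_n\|_*\le\gamma\le\|P\|_\ess$.

Fix $\varepsilon>0$, and let $\mathcal E$ be the event $\max_l\|Z_l\|\le3\alpha$. There is $\kappa_0>0$ such that, for large $n$ and every labeling $\lambda$ with frequencies within $\kappa_0$ of those of $\tau$, the event $\mathcal E\cap\{\|P(Z,\lambda)\|\le\gamma+\varepsilon\}$ has probability at least $1/2$. Otherwise a sequence of labelings would contradict Fact~\ref{fact}. On $\mathcal E$, the function $Z\mapsto\|P(Z,\lambda)\|$ is Lipschitz in the Frobenius norm, uniformly in $n$ and $\lambda$. Gaussian isoperimetry gives
\begin{equation}\label{eq:conc}
\PP\big(\mathcal E\cap\{\|P(Z,\lambda)\|>\gamma+2\varepsilon\}\big)\le e^{-cn},
\end{equation}
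with $c>0$ independent of $\lambda$.

Choose $\kappa<\kappa_0/4$ so small that at most $e^{cn/2}$ labelings differ from a given one in at most $2\kappa n$ places per layer. Choose maps $\tau'_l$ that depend on finitely many symbols and satisfy $\PP(\tau_l'\ne\tau_l)<\kappa$. Let $\widetilde W$ be given by Lemma~\ref{lem:coupling}(ii) for these symbols. It is independent of the sampled labeling $\tau'$, and w.h.p.\ $\tau^n$ differs from that labeling in at most $2\kappa n$ places per layer. A union bound in \eqref{eq:conc} gives
\[
\|P(\widetilde W,\tau^n)\|\le\gamma+2\varepsilon\quad\text{w.h.p.}
\]
Let $v_n$ be escaping. Every partial product in $P_nv_n$ is again escaping, so we may replace the factors $W^{n,0}_l$ by $\widetilde W_l$ one at a time, from the left, with error $o(1)$. Hence $\|P_n\|_*\le\gamma+2\varepsilon$.

By changing $O(\kappa n)$ labels of the sampled $\tau'$, we obtain a labeling $\lambda^n$, independent of $\widetilde W$, whose frequencies converge to those of $\tau$. The difference $P_n-P(\widetilde W,\lambda^n)$ has rank $O(\kappa n)$. As $\kappa$ is arbitrary, $n^{-1}\tr P_n^j\to m_j$. Let $P$ have $q$ diagonal blocks, the $i$th acting on layer $l(i)$. The sampled probes are $\mathcal N(0,I/n)$ vectors independent of $P_n$, so for every $r$,
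\[
m_j=\lim_n\sum_{i\le q}\big\langle\iota p_{l(i),r},(P_n^j)_{ii}\,\iota p_{l(i),r}\big\rangle
=\sum_{i\le q}\big\langle p_{l(i),r},(P^j)_{ii}\,p_{l(i),r}\big\rangle .
\]
The probes are orthonormal. Letting $r\to\infty$ gives $m_j\le q\|P\|_\ess^j$, and hence $\gamma\le\|P\|_\ess$.
\end{proof}

\subsection{A continuum of masks}

Masks at nearby inputs are close in mean square, but their distance in operator norm is one. The following lemma shows that a product of \emph{two} such errors in different layers is nevertheless small. A single error will be removed by averaging over the data.

\begin{lemma}[Rare neurons in different layers do not interact]\label{lem:two}
Let $1\le j<l\le L$, and fix $s$ for which the masks converge. Set
\[
Y_n=W_l^{n,0}D^n_{l-1}(s)W_{l-1}^{n,0}\cdots D^n_{j+1}(s)W_{j+1}^{n,0}.
\]
Let $\Delta_l^n,\Delta_j^n$ be diagonal contractions that are functions of the initial weights and converge in mean square to $\Delta_l,\Delta_j$. Then, with $C=C(\alpha,L)$,
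\[
\|\Delta_l^nY_n\Delta_j^n\|_*\le C\max\{\|\Delta_l\|_{L^2},\|\Delta_j\|_{L^2}\}^{1/3}.
\]
\end{lemma}

\begin{proof}
Let $\varepsilon$ exceed the cube root on the right and not be an atom of $|\Delta_l|$ or $|\Delta_j|$. We may assume $\varepsilon<1/2$. For $i\in\{j,l\}$, put
\[
S_i=\{|\Delta_i|>\varepsilon\}\cup\{\beta_i>a\},\qquad\text{where }\PP(\beta_i>a)=\varepsilon^4,
\]
and define $S_i^n$ in the same way at width $n$. Then $0<\PP(S_i)\le2\varepsilon^4<1$. These two sets and the intermediate masks form an admissible labeling, by Lemma~\ref{lem:support}. Proposition~\ref{prop:finite} gives
\[
\|\Delta_l^nY_n\Delta_j^n\|_*\le C\varepsilon+\|\one_{S_l}Y\one_{S_j}\|_\ess .
\]
Expand each weight in $Y$ by \eqref{eq:ref}. Each resulting product begins with $\xi_l$, ends with $\zeta_j^*$, or contains a factor $\zeta_i^*D_i\xi_i$. The range of $\xi_l$ is Gaussian, so the Cauchy--Schwarz inequality gives $\|\one_{S_l}\xi_l\|\le(3\PP(S_l))^{1/4}\le2\varepsilon$. Likewise $\|\zeta_j^*\one_{S_j}\|\le2\varepsilon$. The matrix entries of $\zeta_i^*D_i\xi_i$ are the coefficients of $D_i\in L^2(\Omega_i)$ along the orthonormal family $\zeta_i(e')\xi_i(e)$. This factor is therefore Hilbert--Schmidt and does not contribute to the essential norm.
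\end{proof}

\begin{proposition}[Reduction to finitely many types]\label{prop:reduce}
We always have $\|Q_n\|_*=0$ and $\|H_n\|_*\le\rho$. In the noiseless case, for every $\varepsilon>0$ there are an admissible labeling, a self-adjoint block polynomial $P$, and maps $V_n\cv V$ such that
\[
\|H_n-V_n^*P_nV_n\|_*\le\varepsilon,\qquad\|V_nV_n^*-I\|_*=0.
\]
Moreover, $V$ has an infinite-dimensional kernel and $P$ is orthogonally equivalent to $-P$.
\end{proposition}

\begin{proof}
If $v_n$ is escaping, then for almost every $s$ the vector $J_nv_n(x_n(s))\in\RR^k$ is escaping, and so tends to zero. Thus $Q_n[v_n]\to0$, and $\|Q_n\|_*=0$ because $Q_n\succeq0$. Next, $\|W_l^n-W_l^{n,0}\|_*=0$ by Proposition~\ref{prop:train}, and $\|W_l^{n,0}\|\to2\alpha$ for $2\le l\le L$. Hence $\|M_{l,j}^n(s)\|_*\le(2\alpha)^{l-j}$. The maps $B\mapsto B_j\bar h_{j-1}$ and $B\mapsto B_{l+1}^{\circ*}\delta_{l+1}$ have norms $\|\bar h_{j-1}\|$ and $\|\delta_{l+1}\|$. Integrating in \eqref{eq:hess} gives $\|H_n\|_*\le\rho$.

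\emph{Step 1: features.} Approximate the functions $\bar h_{j-1}$ and $\delta_{l+1}$ of the reference in $L^2(\mu)$ by functions that are constant on the cells of a finite partition of the data space. Let $(e_{j,a})_a$ and $(e'_{l,a})_a$ be finite orthonormal families spanning their values. Define
\[
V_nB=\big((B_j\iota e_{j,a})_{j,a},\ (B_{l+1}^{\circ*}\iota e'_{l,a})_{l,a}\big),
\]
and call these the forward and backward components. By Proposition~\ref{prop:train}, $R_n$ is w.h.p.\ as close as we wish in operator norm to $V_n^*X_nV_n$. Here $X_n$ is self-adjoint, it couples forward components only to backward ones, and its blocks are linear combinations of the matrices
\begin{equation}\label{eq:cell}
\int_{\{s:\,(x(s),y(s))\in\mathsf C\}}M^n_{l,j}(s)\,ds
\end{equation}
and their adjoints, where $\mathsf C$ is a cell. Up to $o(1)$ in norm, $V_nV_n^*-I$ is a sampled operator of finite rank. Hence $\|V_nV_n^*-I\|_*=0$. The kernel of $V$ contains all perturbations $f\otimes f'$ of $W_2$ with $f$ and $f'$ orthogonal to finitely many given vectors.

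From now on assume the noiseless case. Formula \eqref{eq:hess} is affine in $y$, so if $\mu_{n,T}=\mu$ we may replace $y$ by $\EE[y\mid x]$. We may thus assume that $y(s)$ is a function of $x(s)$ and that the cells are subsets of $\RR^d$. We may also use the initial weights in \eqref{eq:cell}, at no cost in $\|\cdot\|_*$.

\emph{Step 2: masks.} Let $\cP$ be a finite refinement of the partition, with null cells discarded. Let $\bar D_i^n(s)$ be the average of $D_i^n(s')$ over those $s'$ for which $x(s')$ and $x(s)$ lie in the same cell of $\cP$. Put $\Delta_i^n=D_i^n-\bar D_i^n$, and define $\bar D_i$ and $\Delta_i$ likewise in the reference.

Substitute $D_i^n=\bar D_i^n+\Delta_i^n$ in $M_{l,j}^n$ and expand. A term with exactly one factor $\Delta^n_i$ has integral zero over each cell, since its other factors are constant there. Group the terms with at least two such factors by the leftmost and the rightmost one. Between these two, the factors sum back to the true masks. Lemma~\ref{lem:two} therefore bounds the cost in $\|\cdot\|_*$ of replacing all masks in \eqref{eq:cell} by their averages by
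\[
C\sum_i\int\|\Delta_i(x)\|_{L^2(\Omega_i)}^{1/3}\,d\mu_X(x).
\]
By martingale convergence, this tends to zero along partitions that generate the Borel sets. Fix $\cP$ for which it is small.

\emph{Step 3: every type occurs in the reference.} The averaged masks of a neuron form a vector in $[0,1]^\cP$, which we call its profile. Let $\Sigma_l$ be the support of the law of the profile on $\Omega_l$. We claim that the profile of \emph{every} neuron at width $n$ is within $o(1)$ of $\Sigma_l$.

For $l\ge2$, in fact $\Sigma_l=[0,1]^\cP$. Since $\mu_X$ has no atoms, every point of the cube is the profile of a function $z=2\one_S-1$, with $S$ Borel. The profile is continuous in $L^2(\mu_X)$ at such a function, and $z_l$ has full support by Lemma~\ref{lem:support}.

For $l=1$, the profile of a neuron with weights $u$ is $\Phi_n(u)$ at width $n$ and $\Phi(u)$ in the reference, for deterministic maps $\Phi_n,\Phi$. Hyperplanes are null, so compactness of the sphere gives $\sup_{|u|=1}\mu_X(|u\cdot\bar x|\le\kappa)\to0$ as $\kappa\to0$. It follows that $\Phi_n\to\Phi$ uniformly and that $\Phi$ is continuous away from $0$. Since $u^T$ has full support and $\Phi(0)=\Phi(0,\dots,0,-1)$, the range of $\Phi$ lies in $\Sigma_1$. This proves the claim.

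\emph{Step 4: labels.} Take a fine grid of cubes whose boundaries are null for the law of the profile. Retain the cubes of positive probability, whose closures cover $\Sigma_l$. Label each neuron by the center of a retained cube nearest to its profile. The profiles converge in mean square, so this labeling is admissible. By Step 3, replacing profiles by labels changes each $\bar D_l^n$ by an arbitrarily small amount in operator norm.

This turns $X_n$ into a block polynomial $P_n$. Changing the sign of the backward components conjugates $P$ to $-P$.
\end{proof}

\subsection{Bulk, outliers and multiplets}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:lower} and Proposition~\ref{prop:reduce}, $\spec_\ess H\subseteq[-\rho,\rho]$. Suppose that $\varphi$ vanishes on $[-\rho-\varepsilon,\rho+\varepsilon]$ and that $v_n$ is escaping. Then $w_n=\varphi(H_n)v_n$ is escaping, and
\[
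(\rho+\varepsilon)\|w_n\|\le\|H_nw_n\|\le\rho\|w_n\|+o(1).
\]
Thus $w_n\to0$, and Lemma~\ref{lem:outliers} applies with $K=[-\rho,\rho]$.

In the noiseless case, let $H_n'=V_n^*P_nV_n\cv H'=V^*PV$ be as in Proposition~\ref{prop:reduce}. By \eqref{eq:lower}, $VV^*-I$ is compact and $\|H-H'\|_\ess\le\varepsilon$. Hence $\spec_\ess H'=\spec_\ess P\cup\{0\}$ is symmetric and contains $0$. Letting $\varepsilon\to0$ gives the same for $\spec_\ess H$. Since $H$ does not depend on the measures $\mu_{n,t}$, this conclusion holds in all cases.

For a polynomial $p$ with $p(0)=0$, Proposition~\ref{prop:finite} gives
\[
\|p(H_n')\|_*=\|V_n^*p(P_n)V_n\|_*\le\|p(P)\|_\ess=\|p(H')\|_\ess .
\]
Letting $\varepsilon\to0$ gives $\|p(H_n)\|_*\le\max_{\spec_\ess H}|p|$. By uniform approximation, $\|\varphi(H_n)\|_*=0$ for every continuous $\varphi$ vanishing on $\spec_\ess H$. Lemma~\ref{lem:outliers} now gives (i) and one half of (ii). For the other half, let $\varphi$ be a bump function at a point of $\spec H$. Then $\varphi(H_n)\cv\varphi(H)\ne0$, so w.h.p.\ $H_n$ has an eigenvalue in the support of $\varphi$.

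It remains to finish (iii). Step 1 above does not use the noiseless assumption, and it places $R_n$ within $\varepsilon/2$ of a matrix of rank $O(n)$. Also $Q_n\succeq0$ has bounded trace. This gives the count of eigenvalues.

Put $r(x)=\nabla\psi(N(x))-\EE[y\mid x]$. If $r=0$ almost everywhere, then $H=Q$ is compact. Otherwise choose $w\in\RR^k$ such that $w\cdot r$ is not almost everywhere zero, and set
\[
\chi=\int(w\cdot r)\one\{z_L>0\}\,d\mu_X .
\]
This is a bounded function on $\Omega_L$, independent of the probes. It is positive when $z_L$ is close to $\operatorname{sgn}(w\cdot r)$, so $\chi\ne0$ by Lemma~\ref{lem:support}. Perturb $b_L$ by $p_{L,i}$ and $W_{L+1}$ by $w\otimes\chi p_{L,i}$. These perturbations tend weakly to zero as $i\to\infty$, and $R$ takes the value $2\EE\chi^2>0$ on each of them. Hence $H$ is not compact.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
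The first two statements of (i) follow from Theorems~\ref{thm:sym}(i) and~\ref{thm:main}(i). Taking the trace of $H=Q+R$ over the eigenspace gives $q\lambda\le\tr Q+q\|R\|$.

For (ii), assume $\alpha\ge1$ and $c\le1$, so that $\|A_l\|\le4\alpha$. Then $\|\bar h_{j-1}\|\le C\alpha^{j-1}|\bar x|$ and $\|\delta_{l+1}\|\le C\alpha^{L-l}|\delta_{L+1}|$, which gives $\rho\le C\alpha^{L-1}$.

At initialization, $z_l(x)$ is a centered Gaussian variable of variance $\alpha^2\|\bar h_{l-1}(x)\|^2$, by \eqref{eq:innov} below. Thus $\EE h_L^0(x)\ge c_1\alpha^L|\bar x|$. A displacement of size $c\alpha$ changes $h_L(x)$ by at most $Cc\alpha^L|\bar x|$ in norm. For small $c$, therefore, $\EE h_L(x)\ge c_1\alpha^L/2$.

The perturbations $B=w\otimes1$ of $W_{L+1}$, with $w$ orthogonal to $(1,\dots,1)$, form a copy of the standard representation. They satisfy $R[B]=0$ and $JB(x)=w\,\EE h_L(x)$. On a set of measure at least $1/2$ we have $|N|^2\le2M$, and there $\nabla^2\psi(N)[w]\ge c_2|w|^2$. Hence $H[B]\ge c\alpha^{2L}\|B\|^2$, after decreasing $c$. For large $\alpha$, the top of the spectrum of $H$ on the standard isotypic component exceeds $\rho$. It is therefore an isolated eigenvalue.
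\end{proof}

\begin{remark}[GN and layerwise spectra]
Since $\|Q_n\|_*=0$, Lemma~\ref{lem:outliers} applies to the GN matrix with $K=\{0\}$, whatever the label noise. The same holds for the Hessian of a single layer, on which $R$ vanishes. The representation $U$ preserves each layer, so these spectra form multiplets as well.
\end{remark}

\section{Further Concepts and Proofs}\label{sec:further}

\subsection{The coupling}

We use Gaussian conditioning \cite{bolt,bm} in the following form. Suppose that independent Gaussian matrices are queried through products $Wv$ and $W^*v'$, each query vector depending only on the past. Let $\Pi'$ and $\Pi$ project onto the vectors $v$ and $v'$ used so far for a given $W$. Then, given the past, the matrices $\Pi^\perp W\Pi'^\perp$ are distributed as $\Pi^\perp Z\Pi'^\perp$, for fresh independent copies $Z$. Related couplings for finite computations appear in \cite{reeves,quant}. Our queries follow the basis of the reference and do not involve the training data.

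\begin{proof}[Proof of Lemma~\ref{lem:coupling}]
We assign to each symbol a vector in $\RR^n$. Read off $\iota\beta_l$, $\iota\xi_1(e)$ and $\iota\zeta_L(e)$ from the biases, the columns of $W_1^{n,0}$ and the rows of $W_{L+1}^{n,0}$, divided by $\alpha$. Sample the probes independently. List the remaining symbols so that each comes after the symbols occurring in its index $e$. This is possible because each has finitely many ancestors.

Suppose that the next symbol is $\xi_l(e)$, and write $W=W_l^{n,0}$. The vector $\iota e$ is already defined. Let $\Pi,\Pi'$ be the current projections for $W$, let $v$ be the unit vector along $\Pi'^\perp\iota e$, and let $w$ be a fresh $\mathcal N(0,I/n)$ vector. Query $W\iota e$ and set
\[
\iota\xi_l(e)=\alpha^{-1}\Pi^\perp Wv+\Pi w .
\]
If $\Pi'^\perp\iota e=0$, use $w$ alone. A symbol $\zeta_{l-1}(e')$ is treated in the same way, using $W^*$. Each new vector is $\mathcal N(0,I/n)$ given the past. The coordinates of these vectors thus define independent samples from the spaces $\Omega_l$.

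We show by induction along the list that $W\iota e\cv W_l^0e$ and $W^*\iota e'\cv W_l^{0*}e'$. Sampled basis vectors are asymptotically orthonormal, so $v-\iota e\to0$. Also $\Pi w\to0$. By the induction hypothesis,
\[
W\iota e=\alpha\iota\xi_l(e)+\sum_{e'}\langle W_l^{0*}e',e\rangle\,\iota e'+o(1),
\]
where the sum is over the earlier symbols $\zeta_{l-1}(e')$. Such an $e'$ does not involve $\xi_l(e)$, so its coefficient equals $\alpha\langle\zeta_{l-1}(e'),e\rangle$. For later symbols this inner product vanishes, as they do not occur in $e$. The sum is therefore $\alpha\iota\zeta_{l-1}^*e$, as required. The adjoint case is symmetric, and the first and last layers follow from the law of large numbers. Boundedness of the weights extends the convergence from basis vectors to all vectors. This proves (i).

For (ii), stop the construction once the given symbols have been sampled. With fresh copies $Z$, independent of the whole original space, put
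\[
\widetilde W=Z+\Pi^\perp(W-Z)\Pi'^\perp .
\]
Given the past, these matrices have the original Gaussian law. The difference
\[
\widetilde W-W=\Pi(Z-W)+\Pi^\perp(Z-W)\Pi'
\]
has bounded rank. If $v_n$ is escaping, then $\Pi'v_n\to0$ and $\Pi Wv_n\to0$. Moreover $\Pi Zv_n\to0$, because $\Pi$ has bounded rank and $Z$ is independent of $(\Pi,v_n)$. The adjoint is treated identically.
\end{proof}

\subsection{Diversity of neurons}

The proof shows that every gradient step exposes new Gaussian randomness in every hidden layer. A related linear independence result, for finite data and smooth activations, appears in \cite{cyzg}.

\begin{proof}[Proof of Lemma~\ref{lem:support}]
The update \eqref{eq:gd} is affine in $y$, so replace $y$ by a Borel version of $\EE[y\mid x]$. Put $r^t=\delta_{L+1}^t$. If $r^t=0$ almost everywhere, the reference no longer moves. It suffices to argue up to and including the first such step.

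\emph{Conditional Gaussian laws.} Let $\cH_l^t$ and $\cD_l^t$ be the closed spans of the vectors $h_l^{t'}(x)$ and $\delta_l^{t'}(x)$, respectively, over $t'\le t$ and $x\in\RR^d$. For hidden layers they are zero when $t=-1$. Set $\cH_0^t=\RR^d$ and $\cD_{L+1}^t=\RR^k$ for all $t\ge-1$. On $\Omega_l$, let $\cF_l^t$ be the $\sigma$-algebra generated by $\beta_l$, $\xi_l(\cH_{l-1}^{t-1})$ and $\zeta_l(\cD_{l+1}^{t-1})$. Let $\cG_l^t$ be generated by $\cF_l^t$ and $\xi_l(\cH_{l-1}^t)$. Thus $\cF_l^t\subseteq\cG_l^t\subseteq\cF_l^{t+1}$.

Write $a_l^t=W_{l+1}^{t*}\delta_{l+1}^t$. We claim that $\cH_l^t$ is $\cG_l^t$-measurable, that $\cD_l^t$ is $\cF_l^{t+1}$-measurable, and that
\begin{equation}\label{eq:innov}
z_l^t(x)\in\alpha\xi_l(h_{l-1}^t(x))+\alpha\beta_l+\cD_l^{t-1},\qquad
a_l^t(x)\in\alpha\zeta_l(\delta_{l+1}^t(x))+\cH_l^t .
\end{equation}
Use induction in the order of computation. The accumulated updates contribute vectors in $\cD_l^{t-1}$ and $\cH_l^{t-1}$. The variable $h_{l-1}^t(x)$ is independent of $\zeta_{l-1}(e)$ for $e\perp\cD_l^{t-1}$, so $\zeta_{l-1}^*h_{l-1}^t(x)\in\cD_l^{t-1}$. Likewise $\xi_{l+1}^*\delta_{l+1}^t(x)\in\cH_l^t$. This gives \eqref{eq:innov}, from which the measurability follows.

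Call $\nu$ a test measure if it is a point mass, or equals $c\mu_X$ with $0\ne c\in L^2(\mu_X)$. Write $f[\nu]=\int f\,d\nu$ and $f[c]=f[c\mu_X]$. By \eqref{eq:innov}, $z_l^t$ is Gaussian given $\cF_l^t$, and $a_l^t$ is Gaussian given $\cG_l^t$. The conditional variances of $z_l^t[\nu]$ and $a_l^t[c]$ are
\begin{equation}\label{eq:var}
\alpha^2\dist\big(h_{l-1}^t[\nu],\cH_{l-1}^{t-1}\big)^2
\qquad\text{and}\qquad
\alpha^2\dist\big(\delta_{l+1}^t[c],\cD_{l+1}^{t-1}\big)^2 .
\end{equation}

Write $W_{L+1}^{t*}w=v^t\cdot w$, where $v^t$ is $\RR^k$-valued and $\cF_L^t$-measurable. We now use induction on $t$. The hypothesis is that $u^t$ has a density, that $u^t$ and $v^t$ have full support, and that, if $t\ge1$, the conditional law of $u^t$ given $\cF_1^{t-1}$ has full support with positive probability. It holds at $t=0$.

\emph{Forward pass.} We show that $h_l^t[\nu]\notin\cH_l^{t-1}$ for every test measure $\nu$. The continuous function $u\mapsto\int\sigma(u\cdot\bar x)\,d\nu$ is not constant. Otherwise, differentiating twice in the bias coordinate would show that every one-dimensional projection of $\nu$ vanishes, and hence that $\nu=0$. Thus $h_1^0[\nu]\ne0$, and for $t\ge1$ the variable $h_1^t[\nu]$ is not measurable with respect to $\cF_1^{t-1}=\cG_1^{t-1}$. This settles $l=1$.

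Suppose that the claim holds in layer $l-1$. Given $\cF_l^t$, each $z_l^t(x)$ is a nondegenerate Gaussian variable by \eqref{eq:var}. Also $z_l^t$ is a Gaussian element of $L^2(\mu_X)$ with injective covariance, and so has full support. These are the assertions of the lemma for layer $l$. Moreover $h_l^t[\nu]$ is a nonconstant continuous function of $z_l^t$ or of $z_l^t(x)$. It is therefore not $\cF_l^t$-measurable, which proves the claim in layer $l$.

\emph{Backward pass.} We show that $\delta_l^t[c]\notin\cD_l^{t-1}$ for $2\le l\le L$ whenever $cr^t$ is not almost everywhere zero. In the last hidden layer,
\[
\delta_L^t[c]=\int f\,\one\{z_L^t>0\}\,d\mu_X,\qquad f=c\,v^t\cdot r^t .
\]
The function $f$ is $\cF_L^t$-measurable, and it is nonzero with positive probability because $v^t$ has full support. When $z_L^t$ is close to $\operatorname{sgn}f$ or to $-\operatorname{sgn}f$, the integral is close to $\int f_+$ or to $-\int f_-$, respectively. Hence $\delta_L^t[c]$ is not $\cF_L^t$-measurable.

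For $l<L$, we have $\delta_l^t[c]=a_l^t[c']$ with $c'=c\one\{z_l^t>0\}$, which is $\cG_l^t$-measurable. By the full support of $z_l^t$, we have $c'r^t\ne0$ with positive probability. On this event the conditional variance in \eqref{eq:var} is positive, by the claim for layer $l+1$. Hence $\delta_l^t[c]$ is not $\cG_l^t$-measurable, and the claim follows.

\emph{The update.} For $w\in\RR^{d+1}$,
\[
w\cdot(u^{t+1}-u^t)=-\eta_ta_1^t[c_w],\qquad c_w(x)=\one\{u^t\cdot\bar x>0\}\,w\cdot\bar x .
\]
If the set $\{x:u^t\cdot\bar x>0,\ r^t(x)\ne0\}$ is $\mu_X$-null, then $u^{t+1}=u^t$. Otherwise $c_wr^t\ne0$ for every $w\ne0$, because hyperplanes are null. In that case $u^{t+1}$ is a nondegenerate Gaussian vector given $\cF_1^t$. This case occurs when $u^t$ is near $(0,\dots,0,1)$, and so has positive probability. This proves the hypothesis for $u^{t+1}$.

Finally, $v^{t+1}=v^t-\eta_t\int r^t\sigma(z_L^t)\,d\mu_X$. Given $\cF_L^t$, the increment is arbitrarily small with positive probability. Hence $v^{t+1}$ has full support.
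\end{proof}

\subsection{Convergence of training}

\begin{proof}[Proof of Proposition~\ref{prop:train}]
Assume the first assertion at step $t$. It is trivial at $t=0$. Together with Lemma~\ref{lem:coupling}, it gives $A_l^{n,t}\cv A_l^t$ as operators. The map $\sigma$ is Lipschitz and commutes with $\iota$. Hence $z_l^n(s)\cv z_l(s)$ and $h_l^n(s)\cv h_l(s)$ for almost every $s$.

By Lemma~\ref{lem:support}, $z_l(s)\ne0$ almost surely on $\Omega_l$ for $l\le L$. The vectors $z_l^n(s)$ and $\iota z_l(s)$ thus have the same signs in all but $o(n)$ coordinates. The masks therefore converge in mean square, and $\delta_l^n(s)\cv\delta_l(s)$. Integrating over $s$ gives convergence in $L^2(ds)$ and, by \eqref{eq:gd}, the first assertion at step $t+1$.

The integrand defining $H_n\iota B$ is obtained from convergent vectors and operators by finitely many products and tensor products. Integration gives $H_n\cv H$. The same argument with $x_n(s)=x(s)$, applied to the $k$ gradients of the outputs, gives the assertions about $J_n$.
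\end{proof}

\section{Concluding Remarks}

For wide networks trained by gradient descent, a symmetric reference of the kind proposed in \cite{arj} exists and can be constructed without knowing any minimizer. The table summarizes what it explains.

\begin{center}
\small
\begin{tabular}{@{}p{.36\textwidth}p{.59\textwidth}@{}}
\toprule
Phenomenon & Explanation\\
\midrule
Most eigenvalues near zero & The Hessian has approximate rank $O(n)$ in dimension of order $n^2$.\\
Persistent negative eigenvalues & The essential spectrum is symmetric, and is nontrivial unless the reference is well specified.\\
Clustered outliers & Isolated eigenvalues of the reference carry representations of $G$.\\
Invariance without weight symmetry & $G$ acts on the continuum of neurons, of which the network is a sample.\\
Sharpness independent of width & In the noiseless case the whole spectrum converges.\\
\bottomrule
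\end{tabular}
\end{center}

The results are asymptotic, with depth, input dimension, output dimension and number of steps fixed, and they give no rate for the splitting. They do not treat adaptive optimizers, or the singular part of the Hessian of an expected loss. For a training loss with noisy labels, we have not excluded additional eigenvalues inside $[-\rho,\rho]$. The obstruction lies in Step 3 of Proposition~\ref{prop:reduce}: the mask of a rare neuron might correlate with the label noise, and such a neuron has no counterpart in the reference.

\end{document}
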